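\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathop{\mathbf{KL}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Mean-Field Approximation:\\ A Short Proof via Conditional Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Koehler and Mossel proved that the mean-field approximation to an Ising model with $n$ spins and interaction matrix $J$ has KL error at most $200\,n^{2/3}\|J\|_F^{2/3}\log^{1/3}(n\|J\|_F+e)$. We give a proof of a few lines, which evaluates the mean-field objective at the vector of conditional means of each spin given the earlier spins. It uses only the chain rule for entropy and the Cauchy--Schwarz inequality, and it has no parameter to optimize.

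The proof removes the logarithm and replaces $200$ by $3/2$. It also recovers Augeri's stronger bound $O(\sqrt n\,\|J\|_F)$, with constant $2$, and it extends to higher order Markov random fields with a constant that does not depend on the order.
\end{abstract}

\section{Introduction}

Let $J$ be a real symmetric $n\times n$ matrix whose diagonal entries vanish. The \emph{Ising model} with interaction matrix $J$ assigns to each $x\in\{\pm1\}^n$ the probability
\[
P(x):=\frac1Z\exp(x^TJx),\qquad Z:=\sum_{x\in\{\pm1\}^n}\exp(x^TJx).
\]
We call $P$ the \emph{Boltzmann distribution} and $\F:=\log Z$ the \emph{free energy}. Logarithms are natural throughout. We write $H(\mu)$ for the Shannon entropy of a distribution $\mu$, and $H(p)$ for the entropy of a coin with bias $p\in[0,1]$.

The free energy is hard to compute, and it is often estimated by comparing $P$ with a simpler distribution $\mu$. Substituting the formula for $P$ into $\KL(\mu\|P)=\E_\mu[\log(\mu(X)/P(X))]$ gives
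\begin{equation}\label{eqn:KL}
\KL(\mu\|P)=\F-\E_\mu[X^TJX]-H(\mu).
\end{equation}
As the left side is nonnegative, energy plus entropy under any $\mu$ is a lower bound for $\F$. The choice $\mu=P$ gives the identity
\begin{equation}\label{eqn:gibbs}
\F=\E_P[X^TJX]+H(P).
\end{equation}

\subsection{Structural results}

The \emph{mean-field approximation} takes the best lower bound that comes from a product distribution. Because $J$ has zero diagonal, the product distribution with mean vector $x$ has expected energy $x^TJx$. The best such bound is therefore the \emph{variational free energy}
\begin{equation}\label{eqn:mf}
\F^*:=\max_{x\in[-1,1]^n}\left[x^TJx+\sum_{i=1}^nH\left(\frac{1+x_i}{2}\right)\right].
\end{equation}
By \eqref{eqn:KL}, the gap $\F-\F^*$ is the least value of $\KL(\mu\|P)$ over product distributions $\mu$.

The main theorem of Jain, Koehler and Mossel \cite[Theorem 1.1]{JKM} bounds this gap in terms of the Frobenius norm $\|J\|_F:=(\sum_{i,j}J_{ij}^2)^{1/2}$:
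\begin{equation}\label{eqn:JKM}
\F-\F^*\le200\,n^{2/3}\|J\|_F^{2/3}\log^{1/3}(n\|J\|_F+e).
\end{equation}
Our purpose is to give a short proof of \eqref{eqn:JKM} from first principles. The logarithmic factor is at least $1$, so the following statement implies it for every $n$ and $J$.

\begin{theorem}\label{thm:main}
For every Ising model $J$ on $n$ vertices, a product distribution $\nu$ minimizing $\KL(\nu\|P)$ satisfies
\[
\KL(\nu\|P)=\F-\F^*\le\min\left\{2\sqrt n\,\|J\|_F,\ n\log2\right\}\le\tfrac32\,n^{2/3}\|J\|_F^{2/3}.
\]
\end{theorem}

The same argument handles external fields and interactions among more than two spins.

\begin{defn}
Let $J(x)=\sum_{\alpha\subseteq[n]}J_\alpha x^\alpha$ be a multilinear polynomial of degree $r$, where $x^\alpha:=\prod_{i\in\alpha}x_i$. The distribution $P(x)=e^{J(x)}/Z$ on $\{\pm1\}^n$ is called a \emph{Markov random field of order $r$}. We define $\F$ and $\F^*$ as above, with $J(x)$ in place of $x^TJx$, and we put $\|J_{=d}\|_F^2:=\sum_{|\alpha|=d}J_\alpha^2$.
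\end{defn}

Identities \eqref{eqn:KL} and \eqref{eqn:gibbs} hold with the same replacement. By multilinearity, $\F-\F^*$ is again the least value of $\KL(\mu\|P)$ over product distributions. In particular, it is zero when $r\le1$.

\begin{theorem}\label{thm:mrf}
Every Markov random field $J$ of order $r\ge2$ on $n$ vertices satisfies
\[
\F-\F^*\le\sum_{d=2}^r\sqrt{d\binom{n}{d-1}}\;\|J_{=d}\|_F
\qquad\text{and}\qquad
\F-\F^*\le3\max_{2\le d\le r}n^{d/3}\|J_{=d}\|_F^{2/3}.
\]
\end{theorem}

The second inequality implies the bound for Markov random fields in \cite{JKM}, which has $2000r$ in place of $3$ and further factors that are at least $1$. Neither inequality involves the external field $J_{=1}$.

\subsection{Examples}

The first example is a typical application, and the second shows that little is lost in the constants.

\begin{example}[Graphs of large average degree]
Take a graph with $n$ vertices and $m\geq1$ edges. Set $J_{ij}=\beta n/m$ when $\{i,j\}$ is an edge, and $J_{ij}=0$ otherwise. Then $\|J\|_F=|\beta|n\sqrt{2/m}$, and Theorem~\ref{thm:main} gives $(\F-\F^*)/n\le2|\beta|\sqrt{2n/m}$. For fixed $\beta$, the error per vertex thus tends to zero whenever the average degree tends to infinity.
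\end{example}

\begin{example}[A perfect matching]
Let $n$ be even. Set $J_{ij}=1/2$ when $\{i,j\}$ belongs to a fixed perfect matching, and $J_{ij}=0$ otherwise. Then $Z=(4\cosh1)^{n/2}$. The inequalities $H((1+x)/2)\le\log2-x^2/2$ and $x_ix_j\le(x_i^2+x_j^2)/2$ show that $x=0$ is optimal in \eqref{eqn:mf}, so $\F^*=n\log2$. Hence $\F-\F^*=\frac n2\log\cosh1>n/5$. Since $\|J\|_F=\sqrt n/2$, each bound in Theorem~\ref{thm:main} is at most $n$, and so is within a factor of $5$ of the true error.
\end{example}

\subsection{Comparison with previous work}

Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV} justified the mean-field approximation on dense graphs, and Basak and Mukherjee \cite{BM} obtained error $o(n)$ in the regime $\|J\|_F^2=o(n)$. The proof of \eqref{eqn:JKM} in \cite{JKM} approximates $J$ by a sum of cut matrices using the Frieze--Kannan regularity lemma. It then groups configurations by their rounded magnetizations on the cuts, and balances the approximation error against the number of groups.

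The simplest earlier proof we know is due to Jain, Koehler and Risteski \cite{JKR}. It gives $3n^{2/3}\|J\|_F^{2/3}$ and also extends to Markov random fields. It rests on the correlation rounding theorem (see \cite{RT}), in which an averaging argument over subsets and their sizes finds at most $\ell$ spins whose values, once revealed, make the average pairwise mutual information $O(1/\ell)$. Pinsker's inequality converts this to a covariance bound, and Cauchy--Schwarz converts that to an energy bound. One then pays $\ell\log2$ in entropy and optimizes $\ell$. Of these ingredients, the proof below retains only the chain rule and Cauchy--Schwarz.

Several other routes are known. Augeri \cite{Aug1} obtained the order $n^{2/3}\|J\|_F^{2/3}$ from a nonlinear large deviation bound and Sudakov minoration. Eldan \cite{Eldan} proved bounds for all Schatten norms by stochastic localization, and El Alaoui and Montanari \cite{EM} gave an information-theoretic proof of his decomposition theorem. Augeri \cite[Corollary 2.9]{Aug2} proved $\F-\F^*\le\kappa\sqrt n\,\|J\|_F$ for a universal constant $\kappa$, by way of a transportation-entropy inequality and an integrability estimate for Bernoulli processes. Her general result \cite[Theorem 2.6]{Aug2} can also be used to derive Theorem~\ref{thm:mrf} up to a universal constant. Thus the orders of magnitude in our theorems are known, and the contribution here is the proof.

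Conditioning each coordinate on its predecessors is a classical device. It underlies Marton's transportation argument \cite{Marton} and the approach of Dupuis and Ellis to large deviations \cite{DE}. The closest use we know is the \emph{conditional approximation} of Wang \cite{Wang}, extended by Wang and Yan \cite{WY}. For particles that interact through their empirical measure, Wang replaces that measure by the average of the successive conditional laws. He controls the replacement by the chain rule and the orthogonality of martingale increments, which are the two facts in Lemma~\ref{lem:means} below. Our observation is that if the conditional means are kept as a vector, these same two facts handle an arbitrary matrix $J$ and produce its Frobenius norm directly. We are not aware of an earlier derivation of \eqref{eqn:JKM} along these lines.

\subsection{Outline of the techniques}

The proofs in \cite{JKM,JKR,Eldan} take the means of all the spins conditionally on one common piece of information. Revealing more information makes the energy more accurate but loses more entropy. Most of the work goes into choosing what to reveal and balancing the two errors.

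We avoid this trade-off by conditioning different spins on different information. Draw $X$ from $P$, and let $M_i$ be the mean of $X_i$ given $X_1,\dots,X_{i-1}$. The product distributions with mean $M$ need not average to $P$. This does no harm, since all we need is that $M$ is a feasible point in \eqref{eqn:mf}. The entropy term at $M$ is, in expectation, \emph{exactly} $H(P)$, so only the energies have to be compared. The coordinates of $X-M$ are uncorrelated however strongly the spins interact, and this reduces the comparison to one second moment.

\section{Preliminaries}

For a random vector $X$ in $\{\pm1\}^n$, define random vectors $M\in[-1,1]^n$ and $D\in\R^n$ by
\[
M_i:=\E[X_i\mid X_1,\dots,X_{i-1}],\qquad D:=X-M,
\]
where $M_1=\E[X_1]$. We use two standard facts about them.

\begin{lemma}\label{lem:means}
Let $X$ have any distribution $P$ on $\{\pm1\}^n$. Then:
\begin{enumerate}
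\item[(a)] $H(P)=\E\sum_iH\big((1+M_i)/2\big)$.
\item[(b)] $\E\big(\sum_ia_iD_i\big)^2\le\sum_ia_i^2$ for every fixed $a\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X_1,\dots,X_{i-1}$, the spin $X_i$ equals $1$ with probability $(1+M_i)/2$. So (a) is the chain rule $H(P)=\sum_iH(X_i\mid X_1,\dots,X_{i-1})$.

Under the same conditioning, $D_i$ has mean $0$ and variance $1-M_i^2$, while $D_j$ is determined for each $j<i$. Hence $\E[D_i^2]\le1$ and $\E[D_iD_j]=0$ for $j<i$. Expanding the square gives (b).
\end{proof}

\section{Proof of the structural results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $X$ from the Boltzmann distribution $P$. Every value of $M$ is feasible in \eqref{eqn:mf}, so taking expectations and using Lemma~\ref{lem:means}(a) gives
\[
\F^*\ge\E[M^TJM]+H(P).
\]
Subtract this from \eqref{eqn:gibbs}. Since $J$ is symmetric and $\|X+M\|_2\le2\sqrt n$, we get
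\begin{equation}\label{eqn:key}
\F-\F^*\le\E[X^TJX-M^TJM]=\E[(X+M)^TJD]\le2\sqrt n\,\big(\E\|JD\|_2^2\big)^{1/2}
\end{equation}
by Cauchy--Schwarz. Lemma~\ref{lem:means}(b), applied to each row of $J$, gives $\E\|JD\|_2^2\le\|J\|_F^2$. Therefore $\F-\F^*\le2\sqrt n\,\|J\|_F$.

Each $x\in\{\pm1\}^n$ is also feasible in \eqref{eqn:mf}, so $x^TJx\le\F^*$. Thus $Z\le2^ne^{\F^*}$, that is, $\F-\F^*\le n\log2$. Finally, the smaller of these two bounds is at most their weighted geometric mean
\[
\big(2\sqrt n\,\|J\|_F\big)^{2/3}(n\log2)^{1/3}=(4\log2)^{1/3}\,n^{2/3}\|J\|_F^{2/3}\le\tfrac32\,n^{2/3}\|J\|_F^{2/3}.\qedhere
\]
\end{proof}

For interactions of higher order, we replace the difference of squares in \eqref{eqn:key} by an integral along the segment from $M$ to $X$.

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
The first inequality in \eqref{eqn:key} and the bound $n\log2$ did not use the form of the energy. So, with $X$ drawn from $P$,
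\[
\F-\F^*\le\E[J(X)-J(M)]\qquad\text{and}\qquad\F-\F^*\le n\log2.
\]
For $t\in[0,1]$, let $Y_t:=M+tD$, which lies in $[-1,1]^n$. By the product rule,
\[
\frac{d}{dt}J(Y_t)=\sum_\alpha J_\alpha\sum_{i\in\alpha}D_i\,Y_t^{\alpha\setminus\{i\}}=\sum_{S\subseteq[n]}Y_t^S\,L_S,
\qquad\text{where } L_S:=\sum_{i\notin S}J_{S\cup\{i\}}D_i.
\]
We have $Y_t^\emptyset=1$ and $\E[L_\emptyset]=0$, and $|Y_t^S|\le1$ for every $S$. Integrating over $t$ and taking expectations therefore gives
\[
\F-\F^*\le\sum_{d=2}^r\ \sum_{|S|=d-1}\E|L_S|.
\]
A set of size $d$ can be written as $S\cup\{i\}$ with $i\notin S$ in exactly $d$ ways. Hence Lemma~\ref{lem:means}(b) gives $\sum_{|S|=d-1}\E[L_S^2]\le d\,\|J_{=d}\|_F^2$. Applying Cauchy--Schwarz over the $\binom n{d-1}$ choices of $S$ proves the first claim.

For the second claim, put $A:=\max_{2\le d\le r}n^{d/2}\|J_{=d}\|_F$. Write $k=d-1$ in the first claim, use $\binom nk\le n^k/k!$, and apply Cauchy--Schwarz once more:
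\begin{align*}
\F-\F^*\le\frac{A}{\sqrt n}\sum_{k\ge1}\sqrt{\frac{k+1}{k!}}
&\le\frac{A}{\sqrt n}\Big(\sum_{k\ge1}2^{-k}\Big)^{1/2}\Big(\sum_{k\ge1}\frac{(k+1)2^k}{k!}\Big)^{1/2}\\
&=\frac{A}{\sqrt n}\sqrt{3e^2-1}\le\frac{5A}{\sqrt n}.
\end{align*}
Combining this with $\F-\F^*\le n\log2$ as before, we conclude that
\[
\F-\F^*\le(5A/\sqrt n)^{2/3}(n\log2)^{1/3}=(25\log2)^{1/3}A^{2/3}\le3A^{2/3}.\qedhere
\]
\end{proof}

\end{document}
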